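# A Short Proof of the Fixed-Budget Error Bound for Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the gap-dependent bound of [Fang, 2022] for identifying the optimal assortment of a Multinomial Logit bandit (MNL-bandit) with a fixed budget. The proof measures estimation error in the square roots of the preference parameters. In these coordinates the revenue is 1-Lipschitz and the estimates are sub-Gaussian, so no confidence intervals are needed. The bound holds for every budget, with smaller prefactors and better constants than those of the original proof. We make two corrections to the published pseudocode and keep absolute constants in the exponents. Counterexamples show that the statement is false without these amendments.

## 1 Introduction

We study an MNL-bandit in which a seller has $N$ items and may display at most $K$ at a time. Each buyer chooses from the displayed assortment according to unknown preferences. After $T$ offers, the seller must name the assortment of highest expected revenue.

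The main theorem of [Fang, 2022] concerns a two-phase successive accept-reject (SAR) algorithm, FB-MNL-SAR. It asserts that for $T>N$ the misidentification probability is

$$e_T=O\left(KN^2\exp\Big(-\frac{c_1(T-N)}{K^2LH_1^{(K)}}\Big)+K^3\exp\Big(-\frac{c_2(T-N)}{K^2LH_2^{\rm gap}}\Big)\right).\tag{1}$$

Here $L=\sum_{j=1}^{N+K}1/j$, and the two hardness quantities are recalled in Section 4.1. The published statement does not display $c_1$ and $c_2$. Its proof ends with $c_1=9/16394$ and $c_2=9/512$.

That proof propagates upper and lower estimates from the preferences to the optimal revenue, then to item scores, and then to gaps. It uses four lemmas and a corollary, and the published text does not prove the lemmas. Our contributions are as follows.

- We prove (1) with $c_1=1/1152$, $c_2=1/4$ and prefactors $2N^2$ and $2K^2$. The only outside result used is the Chernoff–Hoeffding inequality. The whole proof is in Section 4.
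- We keep the phases, schedule, estimator and accept-reject rules of FB-MNL-SAR, with two corrections: the interval widths are set to zero, and accepted items are sampled until the end of the first phase.
- In Section 5, which the proof does not use, we show that (1) fails for the pseudocode as printed, and still fails if only the widths are corrected. We also show that no algorithm achieves $c_1=c_2=1$.

## 2 Related Work

The SAR method is due to [Bubeck *et al.*, 2013], building on [Audibert *et al.*, 2010]. We use their form of good event and their observation that some pending item must have a large gap. Comparing the removed item with that item is also the method of their multi-bandit analysis and of [Chen *et al.*, 2014]. Defining an item's gap through the $M$-th best of the *other* items comes from [Gabillon *et al.*, 2012]. We keep the sign of this quantity, which lets one inequality cover both acceptance and rejection.

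For MNL-bandits, the description of the optimum by advantage scores goes back to [Rusmevichientong *et al.*, 2010]. Fixed-confidence identification was studied by [Yang, 2021; Karpov and Zhang, 2022], and with linear utilities by [Lee and Oh, 2026]. The closest antecedent of our sampling rule is Yang's procedure EST-NAIVE, which continues to sample accepted items. It pays one factor of $K$ for this and another for estimating the revenue with Bernstein-type intervals. The general reduction of [Balagopalan *et al.*, 2026] converts fixed-confidence algorithms to fixed-budget ones. Its exponent loses a factor that grows with $T$, so it does not give (1).

Tail bounds for the square root of a binomial proportion are classical [Okamoto, 1959], and our Lemma 3 is a variant for the odds. Hellinger distance was used to control MNL revenue in offline learning by [Dong *et al.*, 2023], and our Lemma 2 is a bound of that kind for unnormalized weights. Our contribution is to combine these two ideas in place of the interval analysis.

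## 3 Problem Setting and Preliminaries

Let $1\le K<N$. Item $i\in[N]$ has a known reward $r_i\in[0,1]$ and an unknown preference $v_i\in[0,1]$. An *assortment* is a set $S\subseteq[N]$ with $|S|\le K$. For a nonnegative vector $\mathbf u$, write

$$u(S)=\sum_{i\in S}u_i,\qquad R(S,\mathbf u)=\frac{\sum_{i\in S}r_iu_i}{1+u(S)}\in[0,1].$$

A buyer offered $S$ purchases $i\in S$ with probability $v_i/(1+v(S))$, and otherwise purchases nothing. As in [Fang, 2022], the assortment $S_{\mathbf v}$ maximizing $R(S,\mathbf v)$ is assumed unique. Its revenue is $\theta$, and $e_T$ is the probability that the output differs from $S_{\mathbf v}$.

Clearing the denominator gives, for every real $t$,

$$(1+u(S))\,\big(R(S,\mathbf u)-t\big)=\sum_{i\in S}u_i(r_i-t)-t.\tag{2}$$

Let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, and let $\hat p$ be the mean of $n$ independent Bernoulli($p$) variables. The Chernoff–Hoeffding inequality [Hoeffding, 1963, Theorem 1] says that $e^{-n\,\mathrm{kl}(q,p)}$ bounds $\mathbb P[\hat p\ge q]$ when $q\ge p$, and bounds $\mathbb P[\hat p\le q]$ when $q\le p$.

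## 4 Algorithmic Framework

The *advantage score* of item $i$ is $\eta_i=v_i(r_i-\theta)$. For the analysis, label the items so that $\eta_1\ge\dots\ge\eta_N$. Fang assumes that all scores are distinct. We need only $\eta_K>\eta_{K+1}$.

**Lemma 1.** *$S_{\mathbf v}=\{i\in[K]:r_i>\theta\}$.*

*Proof.* By (2) with $\mathbf u=\mathbf v$ and $t=\theta$, every assortment has $\sum_{i\in S}\eta_i\le\theta$, with equality exactly when $S=S_{\mathbf v}$. The stated set attains the largest possible sum, namely $\sum_{i\le K}\max\{\eta_i,0\}$. □

### 4.1 The Two-phase Accept-Reject Algorithm

Let $\Delta_i=\eta_i-\eta_{K+1}$ for $i\le K$, and $\Delta_i=\eta_K-\eta_i$ for $i>K$. The hardness quantities in (1) are

$$H_1^{(K)}=\max_{i\in[N]}\frac{i}{\Delta_i^2},\qquad H_2^{\rm gap}=\max_{i\in[N]}\frac{i}{(r_i-\theta)^2}.$$

Sort the gaps as $\Delta_{(1)}\le\dots\le\Delta_{(N)}$. We work with

$$H=\max_{m\in[N]}\frac{m}{\Delta_{(m)}^2},\qquad \gamma=\min_{i\in[K]}|r_i-\theta|.$$

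Here $\gamma>0$, since an item $i\le K$ with $r_i=\theta$ could be added to $S_{\mathbf v}$ to give a second optimum. Clearly $\gamma^{-2}\le H_2^{\rm gap}$. Also $H\le H_1^{(K)}$, because one of the $m$ items with the smallest gaps has index at least $m$. Both comparisons hold whether the indices in Fang's definitions follow the order of the scores or that of the gaps.

The algorithm offers only singletons. If $n$ offers of $\{i\}$ have produced $k$ purchases, the estimate of $v_i$ is

$$w_i=w_{i,n}=\min\{k/(n-k),\,1\},$$

read as $1$ when $k=n$. For a set $C$ of items, let $\tilde\theta(C)$ be the maximum of $R(S,\mathbf w)$ over assortments $S\subseteq C$, using the current estimates. The schedule is Fang's:

$$T_\tau=\Big\lceil\frac{T-N}{L\,(N+K+1-\tau)}\Big\rceil,\qquad\tau\in[N+K].$$

**Algorithm 1: FB-MNL-SAR, corrected.** Ties are broken arbitrarily.

*Phase 1 (Top-K-EST).* Start with accepted set $A=\emptyset$ and pending set $P=[N]$. For $\tau=1,\dots,N$:

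1. Bring every item of $A\cup P$ up to $T_\tau$ offers in total.
2. Set $M=K-|A|$, and $\tilde\eta_i=w_i\big(r_i-\tilde\theta(A\cup P)\big)$ for $i\in P$.
3. For $i\in P$, set
$$d_i=\tilde\eta_i-\big(\text{the $M$-th largest of }\tilde\eta_j,\ j\in P\setminus\{i\}\big),$$
with $d_i=-\infty$ if $M=0$, and $d_i=+\infty$ if $M=|P|$.
4. Remove from $P$ an item with largest $|d_i|$. Add it to $A$ if $d_i>0$.

*Phase 2 (Positive-EST).* Start with $B=\emptyset$ and $P=A$. For $\tau=N+1,\dots,N+K$:

1. Bring every item of $P$ up to $T_\tau$ offers in total.
2. Remove from $P$ an item with largest $|r_i-\tilde\theta(A)|$. Add it to $B$ if $r_i\ge\tilde\theta(A)$.

Return $B$.

The number $|d_i|$ is Fang's estimated top-$M$ gap when the interval widths are zero. We have made explicit the capacity constraint in $\tilde\theta$ and the cases $M\in\{0,|P|\}$. The conventions for these cases preserve $0\le M\le|P|$, so Phase 1 always ends with $|A|=K$.

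**Theorem 1.** *For every $T>N$, Algorithm 1 makes at most $T$ offers, and*

$$e_T\le 2N^2\exp\Big(-\frac{T-N}{1152\,K^2LH}\Big)+2K^2\exp\Big(-\frac{(T-N)\gamma^2}{4K^2L}\Big).$$

*In particular, (1) holds with $c_1=1/1152$ and $c_2=1/4$.*

*Proof.* Each item is offered $T_\tau$ times in all, where $\tau$ is the last round in which it is removed from $P$. These $N$ rounds are distinct, so the number of offers is at most $N+\frac{T-N}{L}\sum_{j=1}^{N+K}\frac1j=T$.

For the error bound, draw an infinite sequence of responses to each singleton in advance, so that $w_{i,n}$ is defined for all $i$ and $n\ge1$. We use two facts about square roots.

**Lemma 2.** *$|R(S,\mathbf w)-R(S,\mathbf v)|\le D$, where $D=\big(\sum_{i\in S}(\sqrt{w_i}-\sqrt{v_i})^2\big)^{1/2}$.*

*Proof.* By symmetry assume $v(S)\le w(S)$. Take $t=R(S,\mathbf v)$ and subtract (2) for $\mathbf v$ from (2) for $\mathbf w$. Using $|r_i-t|\le1$, then Cauchy–Schwarz, and then $2\sqrt x\le1+x$, we get

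$$(1+w(S))\,|R(S,\mathbf w)-t|\le\sum_{i\in S}|w_i-v_i|\le D\big(\sqrt{w(S)}+\sqrt{v(S)}\big)\le D\,(1+w(S)).\qquad\square$$

Taking maxima over assortments in $C$ gives the following consequence:

$$\text{if }S_{\mathbf v}\subseteq C\text{ and }|\sqrt{w_i}-\sqrt{v_i}|<\varepsilon\text{ for all }i\in C,\quad\text{then }|\tilde\theta(C)-\theta|<\sqrt K\,\varepsilon.\tag{3}$$

**Lemma 3.** *For $\varepsilon>0$, $\ \mathbb P\big[|\sqrt{w_{i,n}}-\sqrt{v_i}|\ge\varepsilon\big]\le2e^{-n\varepsilon^2/4}$.*

*Proof.* Put $a=\sqrt{v_i}$. If $a=0$, the estimate is exact. Otherwise consider either tail, with threshold $b=a\pm\varepsilon$. That tail is empty unless $b\in[0,1]$. The purchase probability is $p=a^2/(1+a^2)$, and the tail requires the purchase frequency to be at or beyond $q=b^2/(1+b^2)$. By Jensen's inequality,

$$\mathrm{kl}(q,p)\ge-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)=-\log\Big(1-\frac{(a-b)^2}{(1+a^2)(1+b^2)}\Big)\ge\frac{\varepsilon^2}{4}.$$

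Apply the Chernoff–Hoeffding inequality to each tail. □

#### Top-K-EST: Probability and Correctness

Round $\tau\le N$ begins with $m=N+1-\tau$ pending items. Let $\varepsilon_\tau=\Delta_{(m)}/(12\sqrt K)$, and define

$$F=\big\{|\sqrt{w_{i,T_\tau}}-\sqrt{v_i}|<\varepsilon_\tau\text{ for all }i,\tau\in[N]\big\}.$$

Since $m+K\le2Km$, we have $T_\tau\Delta_{(m)}^2\ge(T-N)/(2KLH)$. Lemma 3 and a union bound give

$$\mathbb P[\bar F]\le2N^2\exp\Big(-\frac{T-N}{1152\,K^2LH}\Big).$$

We show that on $F$ every round preserves $A\subseteq[K]\subseteq A\cup P$. Suppose this holds at the start of round $\tau$, so that $P$ contains exactly $M$ items of $[K]$. If $M\in\{0,m\}$, the forced decision is correct.

Otherwise put $\delta=\Delta_{(m)}/4$. By Lemma 1, (3) applies to $C=A\cup P$. Hence for $i\in P$,

$$|\tilde\eta_i-\eta_i|\le|w_i-v_i|+|\tilde\theta(C)-\theta|<(2+\sqrt K)\,\varepsilon_\tau\le\delta.$$

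The $M$-th largest true score in $P\setminus\{i\}$ is at most $\eta_{K+1}$ if $i\le K$, and at least $\eta_K$ if $i>K$. Replacing scores by estimates moves this order statistic by less than $\delta$. With $s_i=1$ for $i\le K$ and $s_i=-1$ for $i>K$, we obtain

$$s_id_i>\Delta_i-2\delta\qquad\text{for all }i\in P.\tag{4}$$

One of the $m$ pending items has gap at least $\Delta_{(m)}=4\delta$. So the removed item $i$, which maximizes $|d_i|$, has $|d_i|>2\delta$. But (4) also gives $s_id_i>-2\delta$. Therefore $s_id_i>0$, and the decision is correct. Thus on $F$, Phase 1 ends with $A=[K]$.

#### Positive-EST: Probability and Correctness

Define

$$G=\big\{|\sqrt{w_{i,T_\tau}}-\sqrt{v_i}|<\gamma/\sqrt K\text{ for all }i\in[K],\ N<\tau\le N+K\big\}.$$

In these rounds $T_\tau\ge(T-N)/(KL)$, so Lemma 3 gives

$$\mathbb P[\bar G]\le2K^2\exp\Big(-\frac{(T-N)\gamma^2}{4K^2L}\Big).$$

On $F\cap G$ we have $A=[K]$, and every estimate used in Phase 2 is among those controlled by $G$. By (3), $|\tilde\theta(A)-\theta|<\gamma$ at every decision. So $i\in[K]$ is accepted exactly when $r_i>\theta$, and $B=S_{\mathbf v}$ by Lemma 1. Hence $e_T\le\mathbb P[\bar F]+\mathbb P[\bar G]$, which proves the theorem. □

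**Remarks.** The argument needs no monotonicity of the optimal revenue and no coverage statement for intervals. The square roots are what give the right power of $K$. Each exponent loses one factor of $K$ to the schedule and one to (3). With the bound $\sum_{i\in S}|w_i-v_i|$ on the revenue error and the additive Hoeffding inequality, the same computation would give $K^3$ in place of $K^2$.

## 5 Discussion on Lower Bounds

Three examples account for the differences between Theorem 1 and the literal statement in [Fang, 2022].

**Proposition 1.** *With the interval widths as printed, FB-MNL-SAR has $e_T\to1$ on an instance with finite $H_1^{(K)}$ and $H_2^{\rm gap}$.*

*Proof.* Take $K=1$, $\mathbf r=(\frac15,1,1)$ and $\mathbf v=(1,\frac1{10},\frac1{20})$. Then $S_{\mathbf v}=\{1\}$ and $\theta=\frac1{10}$, and the scores are $\frac1{10},\frac9{100},\frac9{200}$.

The printed algorithm initializes its gap estimates to $1$. For every $T$, its first round therefore uses $\check v_i=\max\{w_i-\frac18,0\}$ and $\hat v_i=\min\{w_i+\frac18,1\}$. It orders the items as $\sigma(1),\sigma(2),\sigma(3)$ by decreasing upper score

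$$\hat\eta_i=\max\{\check v_i(r_i-\check\theta),\ \hat v_i(r_i-\check\theta)\},\qquad\check\theta=\max_SR(S,\check{\mathbf v}).$$

As $T\to\infty$, in probability, $\check\theta\to\frac7{75}$ and $\hat{\mathbf v}\to(1,\frac9{40},\frac7{40})$. So with probability tending to one, $\hat\eta_1<0.11$ and $\hat\eta_2,\hat\eta_3>0.15$. These inequalities also hold if $\check\theta$ is updated item by item.

Write $\check\eta_i\le\hat\eta_i$ for the lower scores. Item $1=\sigma(3)$ has estimated gap $\check\eta_{\sigma(1)}-\hat\eta_1$. This exceeds the estimated gap $\check\eta_{\sigma(1)}-\hat\eta_{\sigma(2)}$ of the other two items. So item 1 is removed, and it fails the acceptance test $\check\eta_1>\hat\eta_{\sigma(2)}$. □

The other two examples use a change of measure. Let $\mathbb Q$ and $\mathbb P$ be the laws of an algorithm offering singletons with purchase probabilities $q_i$ and $p_i$ in $(0,1)$. Let the event $E$ be determined at a bounded stopping time, by which item $i$ has been offered $n_i$ times. Lemma 1 of [Kaufmann *et al.*, 2016] states that

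$$\sum_i\mathbb E_{\mathbb Q}[n_i]\,\mathrm{kl}(q_i,p_i)\ge\mathrm{kl}(\mathbb Q[E],\mathbb P[E]).$$

Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, it follows that

$$\mathbb Q[E]\ge\tfrac12\quad\Longrightarrow\quad\mathbb P[E]\ge\tfrac14\exp\Big(-2\sum_i\mathbb E_{\mathbb Q}[n_i]\,\mathrm{kl}(q_i,p_i)\Big).\tag{5}$$

**Proposition 2.** *If Phase 1 of Algorithm 1 offers only pending items, then (1) fails for all absolute constants $c_1,c_2>0$.*

*Proof.* Put $c=\min\{c_1,c_2\}$, and fix $N>\max\{3,9600/c\}$. Take $K=2$ and

$$\mathbf r=(1,1,\tfrac34,0,\dots,0),\qquad\mathbf v=(\tfrac34+x,\tfrac14,\tfrac12,v_4,\dots,v_N),$$

with distinct $v_4,\dots,v_N\in(0,\frac1{10})$. The assortments $\{1,2\}$ and $\{1,3\}$ have revenues $\frac12+\frac{x}{4+2x}$ and $\frac12+\frac{x}{9/2+2x}$. At $x=0$, all others have revenue at most $\frac37$.

Fix a small $s>0$. The optimum is $\{1,2\}$ at $x=s$ and $\{1,3\}$ at $x=-s$. In both cases $|\eta_2-\eta_3|=|\theta-\frac12|/4\ge s/20$. The gaps of the other items and all $|r_i-\theta|$ stay bounded away from zero as $s\to0$. So both hardness quantities are at most $1200/s^2$, and (1) would give

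$$e_T=O\big(e^{-cs^2T/(4800L)}\big).$$

Let $\mathbb Q$ correspond to $x=0$. There item 1 has gap $\frac14$, and every other gap is below $\frac7{40}$. So item 1 is accepted in round 1 with probability tending to one, and its expected number of Phase 1 offers is at most $T/(LN)+o(T)$.

One of the events $A\ne\{1,2\}$ and $A\ne\{1,3\}$ has $\mathbb Q$-probability at least $\frac12$, and it forces an error on the corresponding instance $x=\pm s$. Only item 1 differs between that instance and $\mathbb Q$. For $s\le\frac14$ we have $|q_1-p_1|\le4s/9$ and $p_1\in[\frac13,\frac12]$, so

$$\mathrm{kl}(q_1,p_1)\le\frac{(q_1-p_1)^2}{p_1(1-p_1)}\le s^2.$$

By (5), one of the two instances has $e_T\ge\frac14e^{-2s^2T/(LN)-o(T)}$. Since $2/N<c/4800$, this is a contradiction for large $T$. □

**Proposition 3.** *No algorithm satisfies (1) on all instances with $c_1=c_2=1$.*

*Proof.* Take $N=2$, $K=1$ and $\mathbf r=(1,1)$, with $\mathbf v=(1,1-2s)$ or $\mathbf v=(1-2s,1)$. Then $L=\frac{11}6$, $H_1^{(K)}=2/s^2$ and $H_2^{\rm gap}=8$. For small $s$, (1) would give $e_T=O(e^{-3s^2T/11})$ on both instances.

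Let $\mathbb Q$ correspond to $(1-s,1-s)$. For one of the two instances, the event that the output differs from its optimum has $\mathbb Q$-probability at least $\frac12$. As $s\to0$, all purchase probabilities tend to $\frac12$ and $|q_i-p_i|\sim s/4$, so $\mathrm{kl}(q_i,p_i)\sim s^2/8$. For a small fixed $s$, (5) therefore gives $e_T\ge\frac14e^{-0.26s^2T}$ on that instance. Since $0.26<3/11$, this is a contradiction for large $T$. □

## 6 Conclusions

After two corrections to FB-MNL-SAR, the bound of [Fang, 2022] follows from a Lipschitz inequality, a binomial tail bound and a short sign argument. We have not addressed the minimax lower bound in that paper. We also leave open whether the factor $K^2$ in Theorem 1 can be reduced with an equally short proof, for example by offering larger assortments as in [Yang, 2021].

## References

[Audibert *et al.*, 2010] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *COLT*, 2010.

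[Balagopalan *et al.*, 2026] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. In *ICML*, 2026. arXiv:2602.03972.

[Bubeck *et al.*, 2013] S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. In *ICML*, 2013.

[Chen *et al.*, 2014] S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. In *NIPS*, 2014.

[Dong *et al.*, 2023] J. Dong, W. Mo, Z. Qi, C. Shi, E. X. Fang, and V. Tarokh. PASTA: Pessimistic assortment optimization. In *ICML*, 2023.

[Fang, 2022] B. Fang. Fixed-budget pure exploration in multinomial logit bandits. In *IJCAI*, 2022. doi:10.24963/ijcai.2022/409.

[Gabillon *et al.*, 2012] V. Gabillon, M. Ghavamzadeh, and A. Lazaric. Best arm identification: A unified approach to fixed budget and fixed confidence. In *NIPS*, 2012.

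[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[Karpov and Zhang, 2022] N. Karpov and Q. Zhang. Instance-sensitive algorithms for pure exploration in multinomial logit bandit. In *AAAI*, 2022.

[Kaufmann *et al.*, 2016] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

[Lee and Oh, 2026] J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. In *ICML*, 2026. arXiv:2605.25592.

[Okamoto, 1959] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

[Rusmevichientong *et al.*, 2010] P. Rusmevichientong, Z.-J. M. Shen, and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6):1666–1680, 2010.

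[Yang, 2021] J. Yang. Fully gap-dependent bounds for multinomial logit bandit. In *AISTATS*, 2021.
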